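# Three Users but Not Four: Local Privacy of One-Round Laplace Aggregation with Independent Coins

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Laplace mechanism can be distributed by letting each of $n$ users add a share of the noise. The aggregate is then $\varepsilon$-differentially private, but how private can a single message be? We study this question for fixed $\varepsilon$ and real inputs from an interval. We allow every one-round protocol in which the parties use independent coins, with arbitrary and possibly different randomizers. If the output is exactly that of the Laplace mechanism, then at most three users can have pure local privacy, however large its parameter. An explicit factorization of the Laplace distribution attains three. We also find the exact threshold for every Rényi order above one. For $(\varepsilon_L,\delta)$ local privacy, the optimal $\varepsilon_L$ is $\frac n2\ln\frac1\delta\pm O(\ln\frac n\delta)$, so the usual Gamma shares are optimal to leading order in $n$. If a statistical error $\eta$ is allowed, with $e^{-cn}\le\eta\le c$ for a small constant $c$, we determine the optimal parameter up to an additive constant.

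**Index Terms**—Differential privacy, aggregation model, Laplace mechanism, privacy amplification

## I. INTRODUCTION

Many private analyses are built from noisy sums. A trusted curator releases such a sum by adding Laplace noise [2]. Without a curator, each user can add the difference of two Gamma variables to their input and pass the result to a secure aggregator [3]. These shares add up to exactly the curator's noise.

Wei et al. [1] examined this protocol in their comparison of aggregation with shuffling. It has two privacy parameters: $\varepsilon$ for the aggregate, and $\varepsilon_L$ for a single message. Their Theorem 5 gives an $(\varepsilon_L,\delta)$ guarantee for the Gamma shares with $\varepsilon_L>\varepsilon$, which they interpret as privacy amplification. It gives no growth rate for $\varepsilon_L$ and no guarantee at $\delta=0$.

The parameter $\varepsilon_L$ is also the protection that remains when the aggregator is compromised, so one would like it to be small. Could other shares, longer messages, a shuffler or a nonlinear analyzer produce the same output with better local privacy? This paper shows how far such improvements can go.

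**Contributions.** All results concern one-round protocols with independent coins. Constants may depend on $\varepsilon$. In the first four results, inputs range over a real interval.

- For $n\ge3$, the local parameter of the Gamma shares is $(\frac n2-1)\ln\frac1\delta\pm O(1)$ (Theorem 1).

- Every protocol with the same output needs $\varepsilon_L\ge(\frac n2-2)\ln\frac1\delta-2\ln n-O(1)$ (Theorem 2). For $\varepsilon=1$, $\delta=2^{-30}$ and $1000$ users, this forces $\varepsilon_L>10^4$.

- Exact Laplace output is compatible with pure local privacy for all users if and only if $n\le3$. For Rényi privacy of order $q>1$, the condition is $n<\max\{4,2q/(q-1)\}$ (Theorems 3 and 4). The three-user protocol only adds noise, but its users have different noise distributions.

- Suppose the output may be at total variation distance $\eta$ from Laplace, where $e^{-cn}\le\eta\le c$. For every $0\le\delta\le1/2$, the optimal local parameter is
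$$\tfrac32\ln n+\tfrac12\ln\tfrac1\eta-\tfrac12\ln\ln\tfrac1\eta\pm O(1)$$
(Theorem 5).

- For sums modulo one, a positive continuous noise density $F$ can be produced by $n\ge2$ purely private users and a decoder if and only if $\sum_k|\hat F(k)|^{2/n}<\infty$ (Theorem 6).

The obstruction is the corner of the Laplace density at zero. Because of it, the output correlates with the sum at strength about $k^{-2}$ at every frequency $k$. With independent coins, this correlation is at most a product of one factor per user. Pure local privacy makes each user's factors square-summable, and four such sequences cannot have a product of order $k^{-2}$.

## II. PRELIMINARIES

### A. Local Privacy

**Definition 1** (Local privacy). A randomizer $R$ is $(\varepsilon_L,\delta)$-LDP, where $\varepsilon_L\ge0$, if for all inputs $x,x'$ and events $S$,
$$\mathbb P[R(x)\in S]\le e^{\varepsilon_L}\,\mathbb P[R(x')\in S]+\delta .$$
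For $q\in(1,\infty]$, it is *$q$-Rényi private* [5] with parameter $\rho<\infty$ if $D_q(R(x)\|R(x'))\le\rho$ for all $x,x'$.

Here $D_q(P\|Q)=\frac1{q-1}\ln\int(dP/dQ)^q\,dQ$, which is nondecreasing in $q$. The case $q=\infty$ is $(\rho,0)$-LDP, called *pure* local privacy.

### B. Fourier Tools

We write $\hat g(\xi)=\int e^{i\xi z}g(z)\,dz$ on $\mathbb R$ and $\hat g(k)=\int_0^1e^{2\pi ikz}g(z)\,dz$ on $\mathbb T=\mathbb R/\mathbb Z$. We use four classical facts.

1. *Hausdorff–Young* [6]. On $\mathbb T$, $\|\hat g\|_{\ell^{q/(q-1)}}\le\|g\|_{L^q}$ for $1<q\le2$.
2. *Paley–Wiener* [6]. Let $v$ be analytic for $|\operatorname{Im}\xi|<y_0$, with uniformly bounded $L^2$ norms on horizontal lines. Then there is a function $r$ such that $v(\cdot+iy)$ is the $L^2$ Fourier transform of $e^{-yz}r(z)$ for each $|y|<y_0$.
3. *Van der Corput* [7]. If $\Phi$ is smooth and real, $F$ is smooth, and $|\Phi''|\ge\lambda$ on an interval $I$, then $|\int_Ie^{i\Phi}F|\le 8\lambda^{-1/2}(\sup_I|F|+\int_I|F'|)$.
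4. *Bessel product* [8]. The function $J_0(z)=\sum_{m\ge0}(-1)^m(z/2)^{2m}/m!^2$ equals $\prod_{m\ge1}(1-z^2/\alpha_m^2)$. Its positive zeros $\alpha_1<\alpha_2<\cdots$ satisfy $\alpha_1<5/2$ and $\sum_m\alpha_m^{-2}=1/4$.

### C. Laplace Mechanism and Gamma Shares

Let $\ell_b(z)=e^{-|z|/b}/(2b)$ and $f=\ell_1$, so that $\hat f(\xi)=(1+\xi^2)^{-1}$. After an affine change of units, the inputs lie in $[0,\varepsilon]$ and the $\varepsilon$-differentially private Laplace mechanism outputs $\sum_jx_j+Z$ with $Z\sim f$.

The letters $c,C$ denote positive constants that depend at most on $\varepsilon$ and may change between occurrences. The unit mass at zero is denoted by $\iota$.

A *Gamma share* is the difference $N$ of two independent Gamma variables of shape $1/n$ and scale $1$. Its characteristic function is $(1+\xi^2)^{-1/n}$, so the sum of $n$ independent shares has density $f$ [4]. The following estimates are proved in Appendix A.

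**Lemma 1.** Let $n\ge3$, $s=1/n$, and let $g$ be the density of a Gamma share $N$.

(i) The density $g$ is even and decreasing on $(0,\infty)$. If $|z|\ge t>0$ and $|h|\le\varepsilon$, then $g(z)/g(z+h)\le g(t)/g(t+\varepsilon)$.

(ii) For $z>0$, $\ s\,e^{-z-2}/(1+z)\le g(z)\le s\,e^{3s}z^{2s-1}$.

(iii) For $0<t\le1$, $\ (t/e)^{2s}\le\mathbb P[|N|\le t]\le e^{3s}t^{2s}$.

**Lemma 2.** If $V$ has mean zero and is independent of $Z\sim f$, then $d_{\rm TV}(Z+V,Z)\le\mathbb E V^2/2$.

*Proof.* The distributional derivative $f''=f-\iota$ has total variation norm $2$. Taylor's formula gives $\|f(\cdot-v)-f+vf'\|_1\le v^2$. Average over $v\sim V$. ∎

## III. ONE-ROUND PROTOCOLS

### A. Model

**Definition 2** (Protocol). A protocol consists of randomizers $R_1,\dots,R_n$, with messages in standard Borel spaces, and a randomized decoder $D$. All use independent coins. It *$\eta$-realizes* the Laplace mechanism if, for every $x\in[0,\varepsilon]^n$,
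$$d_{\rm TV}\Big(D(R_1(x_1),\dots,R_n(x_n)),\ \sum_jx_j+Z\Big)\le\eta .$$
We write $\varepsilon^*(n,\delta,\eta)$ for the infimum of those $\varepsilon_L$ for which such a protocol exists with every $R_j$ being $(\varepsilon_L,\delta)$-LDP.

An aggregator or shuffler followed by an analyzer is a decoder. Our lower bounds therefore cover both models of [1], including multi-message shuffling.

A protocol is *additive* if $R_j(x)=x+N_j$ and the decoder outputs the sum of the messages. All our Laplace constructions are additive. Their total noise is distributed as $Z$ plus an independent variable, possibly zero, so the aggregate is itself purely $\varepsilon$-differentially private.

### B. A Fourier Constraint

Given a randomizer $R$, let $U$ be uniform on $[0,1)$ and let $Y=R(\varepsilon U)$. Define
$$\phi_R(k)=\mathbb E\,\big|\mathbb E[e^{2\pi ikU}\mid Y]\big|\in[0,1],\qquad k\in\mathbb Z .$$
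We abbreviate $\phi_{R_j}$ to $\phi_j$ and put $\omega=2\pi/\varepsilon$. The next two lemmas say that correctness makes these numbers large, while privacy makes them small.

**Lemma 3.** If a protocol $\eta$-realizes the Laplace mechanism, then for every $k\in\mathbb Z$,
$$\prod_{j=1}^n\phi_j(k)\ge\frac1{1+\omega^2k^2}-2\eta .$$

*Proof.* Run the protocol on independent uniform inputs $\varepsilon U_j$, with messages $Y_j$ and output $W$. The number
$$T=\mathbb E\Big[e^{-i\omega kW}\prod_je^{2\pi ikU_j}\Big]$$
is within $2\eta$ of $\hat f(\omega k)$. Given all the messages, $U_1,\dots,U_n,W$ are independent, and the law of $U_j$ depends only on $Y_j$. Hence
$$|T|\le\mathbb E\prod_j\big|\mathbb E[e^{2\pi ikU_j}\mid Y_j]\big|=\prod_j\phi_j(k).\qquad∎$$

**Lemma 4.** (a) If $R$ is $q$-Rényi private with parameter $\rho$, then $\sum_k\phi_R(k)^r\le e^\rho$, where $r=\max\{2,q/(q-1)\}$, and $r=2$ for $q=\infty$.

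(b) If $R$ is $(\varepsilon_L,\delta)$-LDP, then $\sum_k(\phi_R(k)-\delta)_+^2\le e^{\varepsilon_L}$.

*Proof.* Let $\Pi$ be the law of $(U,Y)$, let $\mu$ be the law of $Y$, and let $\Lambda$ be the product of Lebesgue measure and $\mu$.

(a) By monotonicity of $D_q$, we may assume $q\le2$. Let $p_y(u)=\frac{d\Pi}{d\Lambda}(u,y)$, the posterior density of $U$. The law $\mu$ is a mixture of the laws $R(x')$, and $t\mapsto t^{1-q}$ is convex. Thus $\mathbb E\|p_Y\|_q^q\le e^{(q-1)\rho}$. The Minkowski, Hausdorff–Young and Jensen inequalities give
$$\|\phi_R\|_{\ell^r}\le\mathbb E\|\hat p_Y\|_{\ell^r}\le\mathbb E\|p_Y\|_q\le e^{\rho/r}.$$

(b) Averaging the privacy inequality over both inputs gives $\Pi(S)\le e^{\varepsilon_L}\Lambda(S)+\delta$ for every $S$. So the positive part of $\Pi-e^{\varepsilon_L}\Lambda$ has mass at most $\delta$. Removing it from $\Pi$ leaves a subprobability measure with a density $p_y(u)\le e^{\varepsilon_L}$ with respect to $\Lambda$. Consequently $\phi_R(k)\le\delta+\mathbb E|\hat p_Y(k)|$. By Parseval's identity,
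$$\sum_k(\phi_R(k)-\delta)_+^2\le\mathbb E\|p_Y\|_2^2\le e^{\varepsilon_L}.\qquad∎$$

## IV. LOCAL PRIVACY WITH MANY USERS

### A. The Gamma Shares

We first quantify Theorem 5 of [1]. The local parameter grows linearly with the number of users.

**Theorem 1.** Let $n\ge3$ and $0<\delta<1$. The least $\varepsilon_L$ for which adding a Gamma share is $(\varepsilon_L,\delta)$-LDP lies within $C$ of $(\frac n2-1)\ln\frac1\delta$.

*Proof.* Put $s=1/n$ and $t=e^{-3/2}\delta^{n/2}$. By Lemma 1, $\mathbb P[|N|\le t]\le\delta$. Outside this event the likelihood ratio is at most
$$\frac{g(t)}{g(t+\varepsilon)}\le\frac{s\delta/t}{cs}\le C\delta^{1-n/2}.$$

For the lower bound, take $t=e^2\delta^{n/2}$. If $t>\min\{1,\varepsilon/2\}$, then $\delta^{1-n/2}\le C$ and there is nothing to prove. Otherwise, consider the event that the message lies in $[-t,t]$. On input $0$ it has probability at least $\delta e^{2s}\ge\delta+2s\delta$. On input $\varepsilon$ it has probability at most $2t\,g(\varepsilon/2)\le Cst$. Hence $e^{\varepsilon_L}\ge c\delta/t\ge c\delta^{1-n/2}$. ∎

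### B. Comparison with Arbitrary Protocols

No change of design removes the linear growth. The next theorem proves this and also accounts for statistical error.

**Theorem 2.** Let $n\ge3$, let $\delta,\eta\in[0,1)$, and suppose $\theta=\max\{\delta,\eta^{1/n}\}>0$. Then
$$\Big(\frac n2-2\Big)\ln\frac1\theta-2\ln n-C\ \le\ \varepsilon^*(n,\delta,\eta)\ \le\ \Big(\frac n2-1\Big)\ln\frac1\theta+\frac32\ln n+C .$$
The upper bound is achieved by an additive protocol with identical randomizers.

*Proof.* The lower bound is trivial if $\theta^n>1/10$. Otherwise let $K=\omega^{-1}(10\theta^n)^{-1/2}$. For $|k|\le K$, Lemma 3 gives $\prod_j\phi_j(k)\ge5\theta^n-2\eta\ge e\theta^n$. By the inequality of arithmetic and geometric means,
$$\frac1n\sum_j\phi_j(k)\ge e^{1/n}\theta\ge\delta+\frac\theta n .$$
Convexity then gives $\frac1n\sum_j(\phi_j(k)-\delta)_+^2\ge\theta^2/n^2$. There are at least $K$ such integers $k$. Summing over them and applying Lemma 4(b),
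$$e^{\varepsilon_L}\ge\frac{K\theta^2}{n^2}\ge\frac{\varepsilon\,\theta^{2-n/2}}{20n^2}.\tag{1}$$

For the upper bound, Theorem 1 covers the case $\theta=\delta$. If $\theta=\eta^{1/n}$, let each user add a Gamma share and an independent uniform variable on $[-\tau,\tau]$, where $\tau=\sqrt{\eta/n}$. By Lemma 2, this $\eta$-realizes the Laplace mechanism. By Lemma 1, the density $\tilde g$ of one user's noise satisfies
$$\tilde g\le\frac{\mathbb P[|N|\le\tau]}{2\tau}\le e\,\tau^{2/n-1}\le e\sqrt n\,\theta^{1-n/2}.$$
Let $|h|\le\varepsilon$. For $|z|\le2$ we have $\tilde g(z+h)\ge g(3+\varepsilon)\ge c/n$. For $|z|>2$ we have $\tilde g(z)/\tilde g(z+h)\le g(1)/g(1+\varepsilon)\le C$. Every likelihood ratio is therefore at most $Cn^{3/2}\theta^{1-n/2}$. ∎

The numerical example in the introduction follows from (1).

## V. PURE AND RÉNYI LOCAL PRIVACY

### A. Three Purely Private Shares

The only continuous $n$-th root of $\hat f$ with value $1$ at zero is the characteristic function of a Gamma share. By Theorem 1, three identically distributed shares therefore cannot be purely private. However, three shares may carry Fourier phases that cancel in the product. We use such phases to disperse the singularity of the Gamma share while keeping each density positive.

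**Theorem 3.** There are probability densities $g_1,g_2,g_3$ and absolute constants $c,C>0$ such that $g_1*g_2*g_3=f$ and
$$c\,e^{-j|z|}\le g_j(z)\le C\,e^{-j|z|}\qquad(j=1,2,3).$$
Adding these shares realizes the Laplace mechanism exactly, and each randomizer is $(3\varepsilon+\ln(C/c),0)$-LDP.

For $j=1,2,3$, put $p_j=j^2/(j+1)^2$ and define the probability measure
$$\nu_j=p_j\iota+(1-p_j)\ell_{1/j},\qquad\text{so that}\quad\hat\nu_j(\xi)=\frac{1+\xi^2/(j+1)^2}{1+\xi^2/j^2}.$$
For a parameter $0<w\le1/8$, define
$$a(\xi)=\Big(1+\frac{\xi^2}{16}\Big)^{-1/3},\qquad A(\xi)=\frac{\alpha_1w\xi}{\sqrt{1+w^2\xi^2}},\qquad\psi(\xi)=(16+\xi^2)^{5/12},$$
$$m_j(\xi)=\exp\Big(iA(\xi)\cos\big(\psi(\xi)+2\pi j/3\big)\Big).$$
The shares are given by $\hat g_j=\hat\nu_j\,a\,m_j$. The non-oscillating part of $m_j$ is $J_0(A)$. The next lemma, proved in Appendix B, shows that the rest is small.

**Lemma 5.** The function $a\,(m_j-J_0(A))$ is the Fourier transform of a real function $r_j$ with $|r_j(z)|\le Cw^{1/12}e^{-7|z|/2}$, where $C$ is absolute.

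*Proof of Theorem 3.* The three cosines sum to zero, so $m_1m_2m_3=1$. The remaining factors telescope, and $\hat g_1\hat g_2\hat g_3=\hat f$.

Put $\beta_m=\alpha_1^2/\alpha_m^2\in(0,1]$. The Bessel product gives
$$J_0(A(\xi))=\prod_{m\ge1}\Big(1-\beta_m+\frac{\beta_m}{1+w^2\xi^2}\Big).$$
Thus $aJ_0(A)$ is the characteristic function of
$$B=N/4+\sum_{m\ge1}I_mZ_m .$$
Here $N$ is a Gamma share for three users, $I_m$ is Bernoulli with mean $\beta_m$, $Z_m\sim\ell_w$, and all are independent. We have $\mathbb EB^2=\frac1{24}+\frac12w^2\alpha_1^2<1$.

Since $\beta_1=1$, we can write $B=Z_1+B'$ with independent summands. Moreover $\mathbb Ee^{7|B'|/2}<\infty$, because $7/2<\min\{4,1/w\}$ and $\sum_m\beta_m<\infty$. So $B$ has a density $b$ satisfying
$$0\le b(z)=\mathbb E\,\ell_w(z-B')\le C_we^{-7|z|/2}.$$

Now $g_j=\nu_j*(b+r_j)$. This function is real and integrable, with integral $\hat g_j(0)=1$. By Jensen's inequality,
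$$(\ell_{1/j}*b)(z)\ge\ell_{1/j}(z)\,\mathbb Ee^{-j|B|}\ge e^{-3}\ell_{1/j}(z).$$
Also, the convolution of $\nu_j$ with $e^{-7|z|/2}$ is at most $Ce^{-j|z|}$, since $j\le3$. Lemma 5 therefore gives
$$(c-Cw^{1/12})\,e^{-j|z|}\le g_j(z)\le C'_w\,e^{-j|z|},$$
where $c$ and $C$ do not depend on $w$. Fix $w$ small enough that $Cw^{1/12}\le c/2$. ∎

### B. The Exact Threshold

Three is the largest possible number under pure privacy. For Rényi orders below two, more users can be accommodated, and the Gamma shares reach the limit.

**Theorem 4.** Let $q\in(1,\infty]$, and let $r$ be as in Lemma 4. In every protocol that realizes the Laplace mechanism exactly, fewer than $2r$ randomizers are $q$-Rényi private. Conversely, if $n<2r$, there is an exact additive protocol in which all $n$ randomizers are $q$-Rényi private.

*Proof.* Suppose users $1,\dots,m$ are $q$-Rényi private. The other users have $\phi_j\le1$, so Lemmas 3 and 4(a) give
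$$\sum_k(1+\omega^2k^2)^{-r/m}\le\sum_k\prod_{j\le m}\phi_j(k)^{r/m}\le\frac1m\sum_{j\le m}\sum_k\phi_j(k)^r<\infty .$$
This forces $m<2r$.

For $n\le3$, the converse follows from Theorem 3, with one user adding several shares if necessary. If $4\le n<2r$, then $r=q/(q-1)$, and hence $q(1-2/n)<1$. By Lemma 1, the Gamma share satisfies, for $|h|\le\varepsilon$,
$$\int g(z)^qg(z+h)^{1-q}dz\le g(1+\varepsilon)^{1-q}\int_{-1}^1g^q+\Big(\frac{g(1)}{g(1+\varepsilon)}\Big)^{q-1}<\infty.\qquad∎$$

## VI. APPROXIMATELY LAPLACE NOISE

Allowing a small statistical error reduces the dependence on $n$ from linear to logarithmic. In this regime we can close the gap in Theorem 2.

**Theorem 5.** There are $c,C>0$, depending only on $\varepsilon$, such that for $e^{-cn}\le\eta\le c$ and $0\le\delta\le1/2$,
$$\left|\varepsilon^*(n,\delta,\eta)-\ln\frac{n^{3/2}}{\sqrt{\eta\ln(1/\eta)}}\right|\le C .$$
The upper bound is achieved by an additive protocol with pure local privacy, in which one user adds an extra noise term.

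The construction extracts a comparatively wide Gaussian factor from a slightly smoothed Laplace density. Let $\varphi_\sigma$ denote the $\mathcal N(0,\sigma^2)$ density. The following lemma is proved in Appendix C.

**Lemma 6.** Let $w>0$ be sufficiently small and let $\sigma=\frac w2\sqrt{\ln(1/w)}$. There are an even probability density $\kappa_w$ of variance at most $Cw^2$ and a probability density $u$ such that $|u-f|\le f/4$ and $u*\varphi_\sigma=f*\kappa_w$.

*Proof of Theorem 5. Lower bound.* Put $L=\ln(1/\eta)$ and $K=\lfloor\omega^{-1}(6\eta)^{-1/2}\rfloor$. By the choice of $c$, we may assume $\eta\le1/6$, $K\ge8$ and $L\le n/48$. For $1\le k\le K$, Lemma 3 gives
$$\prod_j\phi_j(k)\ge\frac1{3(1+\omega^2k^2)}\ge\eta .$$
Use $1-\phi\le-\ln\phi$ and apply Markov's inequality over the users. Some user's $\phi$ then satisfies both
$$1-\phi(1)\le\frac Cn\qquad\text{and}\qquad\frac1K\sum_{k=1}^K(1-\phi(k))\le\frac{3L}n.\tag{2}$$

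For this user, draw $U'$ afresh from the posterior law of $U$ given $Y$. Let $\Delta=\|U-U'\|$ be their distance on $\mathbb T$. Then
$$\mathbb E\cos(2\pi k\Delta)=\mathbb E\big|\mathbb E[e^{2\pi ikU}\mid Y]\big|^2\ge\phi(k)^2\ge1-2(1-\phi(k)).\tag{3}$$
For $0\le d\le1/2$ we have
$$\frac1K\sum_{k=1}^K(1-\cos2\pi kd)\ge\frac12\min\{1,K^2d^2\}.\tag{4}$$
Indeed, if $d\le1/(2K)$, the $k$-th term is at least $8k^2d^2$. Otherwise $\sum_k\cos2\pi kd\le1/(2\sin\pi d)\le K/2$.

Combining (2)–(4) gives $\mathbb E\min\{1,K^2\Delta^2\}\le12L/n$. Put $\tau=\sqrt{48L/n}/K$, so that $\tau\le1/K\le1/8$. Markov's inequality, together with the case $k=1$ of (3), yields
$$\mathbb P[\Delta\le\tau]\ge\tfrac34,\qquad\mathbb P[\Delta\ge\tfrac14]\le\frac Cn .$$

Let $Q_v$ be the law of $U'$ when the input is $\varepsilon v$. By post-processing, this channel is $(\varepsilon_L,\delta)$-LDP. Let $I_x$ be the arc of radius $\tau$ around $x$. Average the inequality $Q_x(I_x)\le e^{\varepsilon_L}Q_v(I_x)+\delta$ over the pairs with $\|x-v\|\ge3/8$, which have measure $1/4$. This gives
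$$\frac14\le4e^{\varepsilon_L}\iint_{\|x-v\|\ge3/8}Q_v(I_x)\,dx\,dv\le4e^{\varepsilon_L}\cdot2\tau\cdot\mathbb P[\Delta\ge\tfrac14].$$
For the last step, each point belongs to $I_x$ for a set of $x$ of measure $2\tau$, and every point counted is at distance at least $1/4$ from $v$. We conclude that $e^{\varepsilon_L}\ge cn/\tau\ge c\,n^{3/2}/\sqrt{\eta L}$.

*Upper bound.* Take $w$ to be a small constant times $\sqrt\eta$ in Lemma 6. Then $\sigma\ge c\sqrt{\eta L}$, and Lemma 2 shows that $f*\kappa_w$ is within distance $\eta$ of $f$.

For signed measures, put $\|\nu\|_*=\int e^{|z|}d|\nu|$. This norm is submultiplicative under convolution, and $f*|\nu|\le\|\nu\|_*f$. Define the probability measure
$$\lambda=\Big(1-\frac1{15n}\Big)\iota+\frac1{15n}\ell_{1/2}.$$
Since $\|\lambda-\iota\|_*\le1/(5n)$, the Neumann series gives an inverse $\zeta$ of $\lambda^{*n}$ with
$$\|\zeta-\iota\|_*\le\Big(1-\frac1{5n}\Big)^{-n}-1\le\frac14 .$$
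Thus $u*\zeta\ge\frac34f-\frac14\cdot\frac54f>0$, and $u*\zeta$ is a probability density.

Every user adds noise with density $\tilde g=\lambda*\varphi_{\sigma/\sqrt n}$. User 1 also adds independent noise with density $u*\zeta$. The total noise has density $u*\varphi_\sigma=f*\kappa_w$, as required. Finally, since $\sigma\le1$,
$$\frac cn\,e^{-2|z|}\le\tilde g(z)\le\frac{C\sqrt n}\sigma\,e^{-2|z|}.$$
The lower bound comes from the $\ell_{1/2}$ component, and the upper bound holds for both components. All likelihood ratios are therefore at most $Cn^{3/2}/\sigma$. The extra noise of user 1 is post-processing. ∎

The identical randomizers of Theorem 2 are within $\frac12\ln\ln\frac1\eta+C$ of this optimum.

## VII. OTHER NOISE DISTRIBUTIONS

For modular sums, the Fourier constraint is the only obstruction to pure local privacy. In this section inputs and outputs lie in $\mathbb T$, and the target is $\sum_jx_j+Z$ with $Z\sim F$. The statement concerns the output law and the privacy of individual messages. It does not assert amplification for the decoder's view.

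**Theorem 6.** Let $n\ge2$ and let $F$ be a strictly positive continuous density on $\mathbb T$. A protocol with $n$ purely private randomizers realizes the target exactly if and only if
$$S(F):=\sum_k|\hat F(k)|^{2/n}<\infty .$$

Since $2/n\le1$, the functional $S$ is subadditive and $\|h\|_\infty\le S(h)^{n/2}$. Sufficiency rests on an approximate factorization, proved in Appendix D.

**Lemma 7.** Let $h$ be real with mean zero and $S(h)\le t$. There are real functions $B_1,\dots,B_n$ of mean zero with $\|B_j\|_\infty\le C_n\sqrt t$ and $S(h-B_1*\cdots*B_n)\le t/16$. The constant $C_n$ depends only on $n$.

*Proof of Theorem 6.* The proof of Lemma 3 gives $|\hat F(k)|\le\prod_j\phi_j(k)$. By Lemma 4(a), $S(F)\le\frac1n\sum_j\sum_k\phi_j(k)^2<\infty$.

Conversely, given $t>0$, write $F=F_0+h$, where $F_0$ is a symmetric partial Fourier sum and $S(h)\le t$. Iterating Lemma 7 gives a uniformly convergent expansion
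$$h=\sum_{l\ge0}B_{l,1}*\cdots*B_{l,n},\qquad\|B_{l,j}\|_\infty\le b_l/2,\qquad b_l=2C_n4^{-l}\sqrt t .$$
Put $b=\sum_lb_l$. For small $t$, we have $b<1$, and the trigonometric polynomial $F_1=1+(1-b)^{-n}(F_0-1)$ is strictly positive. Let $P$ be the Poisson kernel with $\hat P(k)=\gamma^{|k|}$. For $\gamma<1$ close to $1$, the polynomial $F_2$ defined by $P^{*n}*F_2=F_1$ is also positive.

User $j$ picks label $l$ with probability $b_l$ and then adds noise of density $1+B_{l,j}/b_l$. With the remaining probability, the user picks label $\star$ and adds noise of density $P$. The message consists of the label and the noisy input. These densities are uniformly bounded above and away from zero, so the randomizer is purely private.

If all labels equal the same $l$, the decoder outputs the sum. If all equal $\star$, it outputs the sum plus noise of density $F_2$. Otherwise it outputs a uniform point. The error has density
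$$1+(1-b)^n(F_1-1)+\sum_lB_{l,1}*\cdots*B_{l,n}=F_0+h=F.\qquad∎$$

## VIII. RELATED WORK

Distributed noise generation goes back to Dwork et al. [12]. Ács and Castelluccia [3] used Gamma shares for Laplace noise. The closest earlier result is Theorem 5 of Wei et al. [1], which treats the local privacy of those particular shares. Pagh and Stausholm [13] and Harrison and Manurangsi [14] designed other infinitely divisible distributions, with the aim of reducing the error of the aggregate. Hegazy et al. [15] produced exact error distributions from compressed messages using shared randomness. We know of no earlier lower bound on the local privacy of arbitrary protocols with Laplace output beyond what follows from accuracy alone.

Balcer and Cheu [16] showed that single-message shuffling does not amplify pure privacy. Ghazi et al. [17] used the multiplicativity of moment generating functions to prove lower bounds for multi-message shuffling. Lemma 3 uses the analogous property of posterior Fourier coefficients. The term $\frac32\ln n$ in Theorem 5 is what the staircase variance $\Theta(e^{-2\varepsilon_L/3})$ of Geng and Viswanath [18] suggests. The comparison of nearby and distant outputs in its proof follows the approach of Balle et al. [19].

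Our constructions borrow three further ideas. The mixtures $\nu_j$ express the self-decomposability of the Laplace law [4], which also underlies gradual release [9]. Curved phases give bounded functions with slowly decaying Fourier coefficients in the classical series of Hardy and Littlewood [10]. Lemma 7 adapts the randomization and truncation method of de Leeuw, Kahane and Katznelson [11].

## IX. CONCLUSION AND FUTURE WORK

For real inputs, one round and independent coins, the weak local privacy of Laplace aggregation is forced by its output distribution. Better shares give pure privacy to three users, and no protocol gives it to four. With many users, the Gamma shares are optimal to leading order for exact output.

Our bounds for exact output leave an additive gap of $\ln\frac1\delta+O(\ln n)$. For fixed $n\ge4$, we have not determined where the optimal coefficient of $\ln\frac1\delta$ lies between $\frac n2-2$ and $\frac n2-1$. The lower bounds also do not address shared coins, interaction, or inputs restricted to a finite grid.

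## APPENDIX A: PROOF OF LEMMA 1

The density is even, and for $z>0$,
$$g(z)=\frac{e^{-z}}{\Gamma(s)^2}\int_0^\infty(z+v)^{s-1}v^{s-1}e^{-2v}\,dv .$$
This is an integral of decreasing log-convex functions of $z$, so it is decreasing and log-convex. Hence $g(z)/g(z+\varepsilon)$ is nonincreasing on $(0,\infty)$. Since $g(z+h)\ge g(|z|+\varepsilon)$, part (i) follows.

Restricting the integral to $v\le1$ and using $\Gamma(s)\le1/s$ gives the lower bound in (ii). Dropping both exponentials leaves a Beta integral:
$$g(z)\le\frac{\Gamma(1-2s)}{\Gamma(s)\Gamma(1-s)}z^{2s-1}=\frac{\sin\pi s}{\pi}\,\Gamma(1-2s)\,z^{2s-1}.$$
Log-convexity of $\Gamma$ gives $\Gamma(1-2s)\le\Gamma(1/3)^{3s}\le e^{3s}$. This proves (ii), and integration gives the upper bound in (iii).

Finally, each of the two Gamma variables is at most $t$ with probability at least
$$s\int_0^tv^{s-1}(1-v)\,dv\ge\frac{t^s}{1+s}\ge(t/e)^s .$$
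If both are at most $t$, then $|N|\le t$. ∎

## APPENDIX B: PROOF OF LEMMA 5

All constants here are absolute. Write $\xi=t+iy$ with $|y|\le15/4$. On this strip,
$$\operatorname{Re}(16+\xi^2)\ge1+t^2,\qquad\operatorname{Re}(1+w^2\xi^2)\ge\tfrac34(1+w^2t^2).$$
So the principal branches of $a$, $A$ and $\psi$ are analytic there. Put $\langle t\rangle=1+|t|$. Differentiation gives
$$|a|+\langle t\rangle|a'|\le C\langle t\rangle^{-2/3},\qquad|A|+\langle t\rangle|A'|\le C\min\{1,w\langle t\rangle\},\qquad|\psi'|+\langle t\rangle|\psi''|\le C .$$
Consequently $\chi(t)=\psi(t+iy)-\psi(t)$ satisfies $|\chi|+\langle t\rangle|\chi'|\le C$.

In particular $\operatorname{Im}\psi$ is bounded, and $v=a(m_j-J_0(A))$ is $O(\langle t\rangle^{-2/3})$ on the strip. The Paley–Wiener theorem supplies $r_j$. It is real, because $A$ is odd and $a,\psi$ are even. By Fourier inversion in $L^2$, it suffices to prove
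$$\Big|\int_{-T_0}^{T_0}v(t+iy)e^{-itz}dt\Big|\le Cw^{1/12}\tag{5}$$
for $y=\pm7/2$, uniformly in $z$ and $T_0$.

Expand the exponential:
$$m_j=\sum_{p\ge0}\frac{(iA/2)^p}{p!}\sum_{k=0}^p\binom pk e^{i(p-2k)(\psi+2\pi j/3)} .$$
The series converges uniformly on the strip, and its terms with $p=2k$ sum to $J_0(A)$. Since $\sum_pC^p/p!<\infty$, inequality (5) follows once we show, for $1\le|l|\le p$,
$$\Big|\int_{-T_0}^{T_0}G(t)\,e^{i(l\psi(t)-tz)}dt\Big|\le C^pw^{1/12},\qquad G(t)=a(t+iy)A(t+iy)^pe^{il\chi(t)} .$$

The estimates above give
$$|G|+\langle t\rangle|G'|\le C^p\langle t\rangle^{-2/3}\min\{1,w\langle t\rangle\}.$$
The range $|t|\le16$ thus contributes at most $C^pw$. For real $t$,
$$\psi''(t)=\tfrac56(16+t^2)^{-19/12}\,(16-t^2/6).$$
Hence $|l\psi''|\ge cT^{-7/6}$ on $T\le|t|\le2T$ whenever $T\ge16$. By van der Corput's inequality, any subinterval of this range contributes at most
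$$C^pT^{7/12}\,T^{-2/3}\min\{1,wT\}=C^pT^{-1/12}\min\{1,wT\}.$$
Summing over $T=16,32,64,\dots$ gives $C^pw^{1/12}$. ∎

## APPENDIX C: PROOF OF LEMMA 6

Let $\kappa$ be the probability density proportional to $(\sin(z/4)/z)^4$. It has finite variance, and $\hat\kappa$ vanishes outside $[-1,1]$. Put
$$\kappa_w(z)=\frac{\kappa(z/w)\,e^{-z^2/2}}{w\,M_w},$$
where $M_w$ is the normalizing constant. For small $w$, we have $M_w\ge1/2$ and $w\le\sigma\le1/4$. Moreover $\int z^2e^{2|z|}\kappa_w(z)\,dz\le Cw^2$, which proves the variance bound. Since $\kappa_w$ is even, it also gives $|\hat\kappa_w(\xi)-1|\le Cw^2|\xi|^2$ for $\xi=t+iy$ with $|y|\le2$.

The identity
$$\hat\kappa_w(\xi)=\frac1{M_w}\int_{-1/w}^{1/w}\hat\kappa(wv)\,\varphi_1(v-\xi)\,dv$$
holds for real $\xi$, and hence for complex $\xi$ by analyticity. On the strip $|y|\le2$, it shows that $|\hat\kappa_w|\le C$ everywhere, and that $|\hat\kappa_w|\le Ce^{-t^2/8}$ for $|t|\ge2/w$.

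Define $H(\xi)=\hat\kappa_w(\xi)e^{\sigma^2\xi^2/2}$. The exponential factor has modulus at most $w^{-1/2}$ for $|t|\le2/w$, and at most $e^{t^2/32}$ for all $t$. Therefore, on the strip,
$$|H|\le Cw^{-1/2}\ \text{ for all }t,\qquad|H-1|\le C\sigma^2|\xi|^2\ \text{ for }|t|\le1/\sigma .\tag{6}$$

Let $u$ be the real even function with $\hat u=H\hat f$. For $z\ge0$, move the inversion integral for $u-f$ to the line $y=-2$, crossing the pole at $-i$:
$$u(z)-f(z)=(H(-i)-1)f(z)+\frac1{2\pi}\int_{y=-2}\frac{H(\xi)-1}{1+\xi^2}\,e^{-i\xi z}d\xi .$$
Split the integral at $|t|=1/\sigma$ and apply (6). By evenness, on all of $\mathbb R$,
$$|u-f|\le C(\sigma^2+\sigma+\sigma w^{-1/2})\,f .$$
The coefficient tends to zero with $w$, so $|u-f|\le f/4$ for small $w$. Since $\hat u(0)=1$, the function $u$ is a probability density. Finally, $\hat u\,\hat\varphi_\sigma=\hat f\,\hat\kappa_w$ by construction. ∎

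## APPENDIX D: PROOF OF LEMMA 7

We may assume $t>0$. Independently for each $k\ge1$, choose $\zeta_{1,k},\dots,\zeta_{n-1,k}$ independently and uniformly on the unit circle. Choose $\zeta_{n,k}$ so that the product of all $n$ numbers is the phase of $\hat h(k)$, taken to be $1$ if $\hat h(k)=0$. Then $\zeta_{n,k}$ is uniform as well.

Define real functions $G_j$ of mean zero by $\hat G_j(k)=\zeta_{j,k}|\hat h(k)|^{1/n}$ for $k\ge1$. Then $G_1*\cdots*G_n=h$ and $\|G_j\|_2^2\le t$. At each point, $G_j$ is a sum of independent sinusoids with uniform phases, so $\mathbb E\|G_j\|_4^4\le3t^2$. Fix an outcome with $\sum_j\|G_j\|_4^4\le3nt^2$.

Obtain $B_j$ by clipping $G_j$ to $[-M\sqrt t,M\sqrt t]$ and subtracting the mean. Then
$$\|B_j\|_\infty\le2M\sqrt t,\qquad\|B_j\|_2^2\le t,\qquad\|G_j-B_j\|_2^2\le3nt/M^2 .$$
Hölder's inequality and Parseval's identity give $S(h_1*\cdots*h_n)\le\prod_j\|h_j\|_2^{2/n}$. Replacing the $G_j$ by the $B_j$ one at a time, we obtain
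$$S(h-B_1*\cdots*B_n)\le n\,(3n/M^2)^{1/n}\,t .$$
This is at most $t/16$ once $M$ is large enough in terms of $n$. ∎
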